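# Skylines on Distributed Data: An Improved Randomized Tradeoff and Bounded-Round Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator has $r$ rounds in which to find the skyline of $n$ points stored at $s$ sites. For planar inputs with $k$ skyline points, Zhang and Zhang gave a deterministic algorithm that communicates $O(sk(n/s)^{1/\lceil r/2\rceil})$ points. We give a zero-error randomized algorithm that works in every dimension, does not need to know $k$, and communicates

$$O\Big(sk\cdot\max\Big\{(n/s)^{1/(r-1)},\ \big(n/s^{\lfloor r/2\rfloor}\big)^{1/\lceil r/2\rceil}\Big\}\Big)$$

points in expectation, for $r\ge2$ and $n\ge s$. For every fixed $r\ge4$ this is a polynomial improvement when both $s$ and $n/s$ are polynomial in $n$. If $k\le n/s$ is known, then $n$ can be replaced by $n/k$.

We prove that the latter bound is optimal, up to the number of bits in a point, for every fixed $r\ge2$, every $s\ge2$, and every $k$ between a constant depending on $r$ and $n/s$. We also prove that randomization is necessary. For fixed $r$, large $s$ and $n/s$, and $k=2r+1$, the earlier bound is optimal in the same sense among deterministic algorithms.

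## 1. Introduction

The skyline of a dataset consists of the records that no other record matches or beats on every attribute. Computing it is a basic task in geometry [9] and in databases [3]. When the records are stored at many servers, the main costs are the amount of data sent and the number of times the query node must wait for replies. We study how these two costs trade against each other.

**The Coordinator Model and Previous Work.** There are $s$ sites, each with a private channel to a coordinator. In one round the coordinator writes to any sites it chooses, and those sites reply. We consider *horizontal partition*, in which each site stores an arbitrary subset of the points.

The closest work is that of Zhang and Zhang [12], who treat the plane. They give two deterministic algorithms for arbitrary horizontal partitions:

- one with $O(sk)$ communication and $\lceil k/2\rceil$ rounds;
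- one with $O(sk(n/s)^{1/\lceil r/2\rceil})$ communication and $r\ge3$ rounds, improving to $O(sk(n/(sk))^{1/\lceil r/2\rceil})$ when $k$ is known.

Their lower bounds are $\Omega(sk)$ for unlimited rounds and $\Omega(n)$ for one round. They leave open both the optimality of the tradeoff and the case of higher dimensions.

In the streaming model, Das Sarma, Lall, Nanongkai and Xu [8] compute skylines by repeatedly sampling points, lifting them to skyline points that dominate them, and pruning. Chan and Rahul [7] reduce the space to $O(k)$ with $O(\log n)$ passes, and prove deterministic lower bounds for a related problem on posets. Our algorithm uses the same sample, lift and prune step. Implemented directly, that step takes two rounds, as does a step of [12]. Our gain comes from overlapping consecutive steps.

Our randomized lower bound builds on pointer jumping and round elimination [6, 10, 11], which Assadi, Karpov and Zhang [1] applied to planar linear programming with two sites. To obtain the dependence on $s$, we hide each pointer among many sites. The analysis of this construction uses the conditioning and cut-and-paste method of Bar-Yossef et al. [2] and the site-by-site accounting of Braverman et al. [4]. The uniform distribution on unequal pairs from a three-element set, which we also use, appears in work on disjointness by Braverman and Moitra [5].

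**The Skyline Problem.** For $u,v\in\mathbb R^d$, we say that $u$ *dominates* $v$ if $u\ge v$ coordinatewise. In particular, a point dominates itself. The sites hold disjoint sets $S_1,\dots,S_s$ with union $S$, where $|S|\le n$. The coordinator must output the set $sk(S)$ of points dominated by no other point of $S$.

**Our Contribution.** For $r\ge2$, define

$$B_r(N)=\max\Big\{1,\ (N/s)^{1/(r-1)},\ \big(N/s^{\lfloor r/2\rfloor}\big)^{1/\lceil r/2\rceil}\Big\}.$$

1. We give a zero-error $r$-round algorithm for any dimension. Its expected communication is $O(skB_r(n))$ points when $k$ is unknown and $O(skB_r(n/k))$ points when $k$ is known (Theorem 1).

2. For $s\ge2$ and $c_0r^5\le k\le n/s$, where $c_0$ is an absolute constant, every bounded-error $r$-round protocol needs $\Omega(r^{-4}skB_r(n/k))$ bits, even in the plane (Theorem 2).

3. For fixed $r$ and sufficiently large $s$ and $n/s$, every deterministic $r$-round protocol needs $\Omega(s(n/s)^{1/\lceil r/2\rceil})$ bits, even in the plane with $k\le2r+1$ (Theorem 3).

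For fixed $r$ and known $k$ in the range of item 2, the randomized complexity is therefore as follows, up to the number of bits in a point.

| Range | Communication |
|---|---|
| $s\le n/k\le s^r$ | $sk\,(n/(sk))^{1/(r-1)}$ |
| $n/k\ge s^r$, $r$ even | $k\,(n/k)^{2/r}$ |
| $n/k\ge s^r$, $r$ odd | $k\,(sn/k)^{2/(r+1)}$ |

In the first range, $r$ rounds achieve the bound for which [12] uses $2r-3$ rounds. For a concrete separation, take $r=4$, $n=s^4$ and $k\le9$. Our algorithm sends $O(s^2)$ points in expectation, while every deterministic algorithm needs $\Omega(s^{2.5})$ bits.

**Preliminaries.** Write $[m]=\{1,\dots,m\}$. As in [12], upper bounds count points and lower bounds count bits. Framing adds $O(1)$ bits per point and per message to the upper bounds.

We use total variation distance $\mathrm{TV}$, relative entropy $\mathrm{KL}$, and the Hellinger metric $h$, where $h(P,Q)^2=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. They satisfy $\mathrm{TV}\le\sqrt2\,h$ and $h^2\le\mathrm{KL}$.

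Let $Z$ take values in a finite set, and let $U$ be an independent uniform element of that set. The *bias* $\beta(Z\mid Y)$ is the total variation distance between $(Y,Z)$ and $(Y,U)$. It has three standard properties:

- Adding information to $Y$ cannot decrease it.
- For $f$ with values in $[0,1]$, we have $\mathbb E f(Y,Z)\le\mathbb E f(Y,U)+\beta(Z\mid Y)$.
- If $Z$ is uniform, then $\beta(Z\mid Y)\le\sqrt{I(Z;Y)}$, by Pinsker's inequality.

We also use the *rectangle property*. Once the coins are fixed, the event that a given transcript occurs is an intersection of conditions, each involving the input of only one party.

## 2. Horizontal Partition

Section 2.1 presents the algorithm. Section 2.2 proves the randomized lower bound and then the deterministic one.

### 2.1 A Pipelined Communication-Round Tradeoff

The tradeoff algorithm of [12] prunes once in every two rounds. We show that pruning can happen in every round after the first.

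**Theorem 1.** *Let $r\ge2$, and let $\kappa\ge1$ be a parameter. In any dimension, there is a randomized $r$-round algorithm that always outputs the skyline and communicates*

$$O\big(s(k+\kappa)\,B_r(n/\kappa)\big)$$

*points in expectation, where $k=|sk(S)|$. The algorithm is not given $k$, and the hidden constant is absolute.*

Uploading a sampled point has cost $1$, whereas asking all sites about it has cost about $s$. The sites can therefore afford to upload a large sample one round early. The coordinator filters this sample with the newest skyline points and asks only about what remains.

Put $B=B_r(n/\kappa)$ and $g_0=g_1=1$. For $j\ge2$, let

$$g_j=\begin{cases}B\,g_{j-1}&\text{if $j$ is even},\\ \min\{B,s\}\,g_{j-1}&\text{if $j$ is odd}.\end{cases}$$

The sampling rates are $p_j=\min\{1,\kappa g_j/n\}$. By the definition of $B$,

$$sB\,g_{r-1}=sB^{\lceil r/2\rceil}\min\{B,s\}^{\lfloor r/2\rfloor-1}\ge n/\kappa.$$

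Hence, for $j\ge2$,

$$p_j\le B\,p_{j-1},\qquad p_j\le sB\,p_{j-2},\qquad 1\le sB\,p_{r-1}.\tag{1}$$

Let $K_j$ be the set of skyline points found by the end of round $j$, with $K_j=\emptyset$ for $j\le1$. Let $R_j$ be the set of points of $S$ dominated by no point of $K_j$. Thus $R_0=R_1=S$.

> **Algorithm 1: Pipelined Pruning under Horizontal Partition**
>
> In round $j=1,\dots,r$:
>
> 1. The coordinator sends $K_{j-1}\setminus K_{j-2}$ to all sites. If $2\le j\le r-1$, it also sends them the queries $Q_j=U_j\cap R_{j-1}$.
> 2. Site $i$ computes $S_i\cap R_{j-1}$ and sends one reply containing the following.
>    - For each query, its lexicographically largest point that dominates the query, if there is one.
>    - If $j\le r-2$, a sample containing each point of $S_i\cap R_{j-1}$ independently with probability $p_{j+1}$. The union of these samples is $U_{j+1}$.
>    - If $j=r$, all of $S_i\cap R_{r-1}$.
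> 3. The coordinator forms $K_j$ from $K_{j-1}$ by adding the lexicographically largest answer to each query.
>
> The output is $K_{r-1}\cup sk(R_{r-1})$.

**Correctness.** For $u\in S$, let $\mathrm{top}(u)$ be the lexicographically largest point of $S$ that dominates $u$. Any other point dominating $\mathrm{top}(u)$ would dominate $u$ and be lexicographically larger. So $\mathrm{top}(u)$ is a skyline point, and it is the point added for query $u$.

Every skyline point outside $K_{r-1}$ belongs to $R_{r-1}$. A point of $S$ that dominates a member of $R_{r-1}$ also belongs to $R_{r-1}$. The output is therefore exactly $sk(S)$.

**Communication cost.** We charge the surviving points to newly found skyline points. Let $y_j=p_j\,\mathbb E|R_j|$.

**Lemma 1.** $\sum_{j=0}^{r-1}y_j\le k+2\kappa$.

*Proof.* For each $j$, give every point an independent coin with success probability $p_j$. We may take $U_j$ and $Q_j$ to be the points of $R_{j-2}$ and $R_{j-1}$, respectively, whose $j$-th coins succeed. Both $R_{j-2}$ and $R_{j-1}$ depend only on coins with smaller indices.

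Fix $2\le j\le r-1$ and condition on these earlier coins. Partition $R_{j-1}$ into classes according to the value of $\mathrm{top}$. If $Q_j$ meets a class, then the top of that class is a newly found skyline point, and the whole class is pruned.

A class of size $q$ thus contributes at most $q(1-p_j)^q$ to the expectation of $|R_j|$. Moreover,

$$p_j\,q(1-p_j)^q\le1-(1-p_j)^q,$$

since the left side is at most the probability that exactly one member is sampled. The right side is the probability that $Q_j$ meets the class. Summing over the classes gives $y_j\le\mathbb E|K_j\setminus K_{j-1}|$. These terms add up to at most $k$, and $y_0,y_1\le\kappa$. ∎

The same coins and (1) give

$$\mathbb E|U_j|=p_j\mathbb E|R_{j-2}|\le sB\,y_{j-2},\qquad \mathbb E|Q_j|=p_j\mathbb E|R_{j-1}|\le B\,y_{j-1},$$

and $\mathbb E|R_{r-1}|\le sB\,y_{r-1}$. The expected communication is at most

$$sk+\sum_{j=2}^{r-1}\big(\mathbb E|U_j|+2s\,\mathbb E|Q_j|\big)+\mathbb E|R_{r-1}|\ \le\ sk+4sB(k+2\kappa).$$

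This proves Theorem 1.

**Dealing with unknown parameters.** If $k$ is unknown, take $\kappa=1$. If it is known up to a constant factor, take $\kappa=\Theta(k)$.

The sites need not know $n$ either. In round 1, site $i$ reports $n_i=|S_i|$ and computes its sampling rate with $n_i$ in place of $n$. Since $B_r(N)/N$ is nonincreasing, this rate is at least $p_2$. Since $B_r$ is nondecreasing, the expected size of the site's sample is at most $\kappa B$. The coordinator thins the samples to rate $p_2$ and announces $n$ in round 2.

**Running time.** In the plane, a site can first reduce its set to its local skyline and store that in a search tree. The points dominating a given point form a contiguous run, and so do the points dominated by it. If site $i$ receives $C_i$ points, it spends $O(rn_i+(n_i+C_i)\log n)$ time.

### 2.2 Lower Bounds

We describe the hard inputs as families of intervals. The following lemma turns them into planar point sets.

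**Lemma 2.** *Suppose the sites hold intervals with integer endpoints in $[0,L]$, where different sites may hold the same interval. Without communication, they can replace each interval by a point with $O(\log(sL))$-bit integer coordinates so that all points are distinct. The skyline has one point for each distinct inclusion-maximal interval, and that point determines the interval.*

*Proof.* Let $\Lambda=s(L+1)+1$. Site $i$ maps $[x,y]$ to $(w-\Lambda x,\ w+\Lambda y)$, where $w=s(y-x)+i$. Since $0<w<\Lambda$, the point determines $x$, $y$ and $i$.

If $J\subsetneq J'$, then $J'$ has the larger $w$, and its image dominates that of $J$. If $J\not\subseteq J'$, then the image of $J$ is strictly larger in some coordinate. Copies of one interval form a chain. ∎

If $J'$ lies in the interior of $J$, we write $J\ominus J'$ for the pair of closed intervals that make up the rest of $J$. We call them *flanks*.

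#### 2.2.1 Randomized Protocols

We reduce from a problem that we call *hidden pointer jumping*. Besides $r\ge2$, it has positive integer parameters $t,m,B$.

There are $t$ trees. Their internal nodes lie on levels $1,\dots,r+1$, with the roots on level 1. Each level is either *plain* or *hidden*, according to one of two versions:

- In the *general version*, $m\ge2$, and there is an integer $1\le a\le r/2$ such that exactly the first $2a$ levels are plain.
- In the *two-site version*, $m=1$ and all levels are plain.

A node on level $j$ has $b_j$ children. For $j\le r$, we set $b_j=mB$ if level $j+1$ is plain and $b_j=B$ if it is hidden. We set $b_{r+1}=2$. Each node $v$ on level $j$ has a uniform pointer $z_v\in[b_j]$, so the pointers define one path in each tree. The coordinator must output the last pointer of every path.

The sites are Alice, Bob, and a separate group $\Gamma_j$ of $m$ sites for each hidden level $j$. There are at most $rm$ sites in total. The data of different nodes are independent, and are distributed as follows.

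- **Plain nodes.** Bob sees the pointers on even plain levels. All other sites see the pointers on odd plain levels.
- **Hidden nodes.** A node $v$ on level $j$ has a uniform *color* $\sigma_v\in[3]$ and an independent uniform *owner* $o_v\in\Gamma_j$. Each site $i\in\Gamma_j$ sees only its own *card* $(x_{v,i},z_{v,i})\in[3]\times[b_j]$. The owner has $x_{v,i}=\sigma_v$. Each other member gets one of the two remaining colors, independently and uniformly. The values $z_{v,i}$ are independent and uniform, and $z_v=z_{v,o_v}$. Every site outside $\Gamma_j$ sees $\sigma_v$.

Let $\sigma$ denote all the colors. Let $\xi_j$ denote the pointers of level $j$ if it is plain, and its cards and owners if it is hidden. Given $\sigma$, the variables $\xi_j$ are independent. Also, **no site sees a part of both $\xi_{j-1}$ and $\xi_j$**.

We first show that hidden pointers are expensive to learn, regardless of the number of rounds.

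**Lemma 3.** *Consider $M$ independent hidden nodes with the same group of $m\ge2$ sites. Take a deterministic protocol in which each site sees only its cards and the coordinator sees only the colors $\sigma$. Let $\Pi_i$ be the conversation with site $i$, and let $\Pi=(\Pi_i)_i$. Then*

$$\frac1M\sum_v\beta(z_v\mid\Pi,\sigma)=O\left(\sqrt{\frac{\sum_iH(\Pi_i)}{mM}}\right).$$

*Proof.* We will show that giving a node a second owner is hard to detect. Extend the protocol arbitrarily to all combinations of cards and colors.

*Step 1: little information is exchanged about a typical node.* Fix a site $i$, and let $o$ be the vector of owners. For every node $u$, define a variable $D_u$ as follows. If $o_u=i$, it reveals $\sigma_u$. Otherwise it reveals a fair coin and, according to that coin, either $\sigma_u$ or $x_{u,i}$.

Given $(o,D)$, the triples $X_u=(\sigma_u,x_{u,i},z_{u,i})$ are independent. Hence $\sum_vI(X_v;\Pi_i\mid o,D)\le H(\Pi_i)$. For $i'\ne i$, put

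$$\iota(v,i,i')=I(X_v;\Pi_i\mid o,D,\ o_v=i').$$

Averaging over nodes and over ordered pairs of distinct sites gives

$$\mathbb E_{v,i,i'}\,\iota(v,i,i')\le\frac{\sum_iH(\Pi_i)}{M(m-1)}.\tag{2}$$

*Step 2: adding an owner.* Fix $v$ and $i\ne i'$. Let $P^{i'}$ be the input distribution conditioned on $o_v=i'$. Obtain $P^{ii'}$ from it by resetting $x_{v,i}$ to $\sigma_v$. As distributions of colors and cards, $P^{ii'}$ and $P^{i'i}$ are equal.

Let $W$ consist of all colors and all cards of sites other than $i$. Let $U$ be an independent uniform pointer. We claim that

$$\mathrm{TV}\Big((W,\Pi_i,z_{v,i})\text{ under }P^{ii'},\ \ (W,\Pi_i,U)\text{ under }P^{i'}\Big)=O\big(\sqrt{\iota(v,i,i')}\big).\tag{3}$$

Fix $o$, with $o_v=i'$, and fix $D_u$ for all $u\ne v$. Let $\iota$ be $I(X_v;\Pi_i\mid D_v)$ under this conditioning. By concavity, it suffices to prove the bound $O(\sqrt\iota)$ under the same conditioning.

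The cards of site $i$ at nodes other than $v$ are now independent of $W$. For $x,c\in[3]$, let $J_{x,c}$ be the law of $(z_{v,i},\Pi_i)$ when $W$ is drawn given $\sigma_v=c$ and $x_{v,i}$ is set to $x$. By the rectangle property, for all nine pairs $(x,c)$ we can write

$$J_{x,c}(z,\pi)=f_x(z,\pi)\,g_c(\pi)\tag{4}$$

with nonnegative functions $f_x$ and $g_c$.

Under $P^{i'}$, let $\bar J_c$ be the law of $(U,\Pi_i)$ given $\sigma_v=c$, and let $\tilde J_x$ be its law given $x_{v,i}=x$. The definition of $D_v$ gives

$$2\iota=\frac16\sum_{x\ne c}\Big(\mathrm{KL}(J_{x,c}\,\|\,\bar J_c)+\mathrm{KL}(J_{x,c}\,\|\,\tilde J_x)\Big).$$

Join two of the six pairs with $x\ne c$ if they share a coordinate. The resulting graph is a connected cycle. By the triangle inequality, these six laws $J_{x,c}$ and the three laws $\bar J_c$ are all within Hellinger distance $O(\sqrt\iota)$ of one another.

If $\{c,x',c'\}=[3]$, then (4) gives the cut-and-paste identity

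$$h(J_{c,c},J_{x',c'})=h(J_{c,c'},J_{x',c}).$$

The last three laws belong to the six above. Therefore $h(J_{c,c},\bar J_c)=O(\sqrt\iota)$ for every $c$.

It remains to include $W$. In both experiments of (3), condition on $\sigma_v=c$, on $\Pi_i=\pi$, and on the last coordinate. The law of $W$ is then its prior law given $c$, restricted to the values compatible with $\pi$. This law is the same in both experiments, so including $W$ does not increase the distance. This proves (3).

*Step 3: exchanging owners.* The pair $(\Pi,\sigma)$ is a function of $(W,\Pi_i)$. Apply (3) with $i$ and $i'$ exchanged, so that $z_{v,i}$ is part of $W$. It shows that the laws of $(\Pi,\sigma,z_{v,i})$ under $P^i$ and $P^{ii'}$ are within $O(\sqrt{\iota(v,i',i)})$.

By (3) itself, the latter law is within $O(\sqrt{\iota(v,i,i')})$ of the law of $(\Pi,\sigma,U)$ under $P^{i'}$. Under $P^i$ we have $z_{v,i}=z_v$. Averaging over ordered pairs therefore gives

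$$\beta(z_v\mid\Pi,\sigma)=O\big(\mathbb E_{i,i'}\sqrt{\iota(v,i,i')}\big).$$

The lemma follows from (2) and concavity. ∎

**Lemma 4.** *There is an absolute constant $c_1$ with the following property. If $t\ge c_1r^4$, then every $r$-round protocol that solves hidden pointer jumping with probability at least $2/3$ has expected cost $\Omega(tmB/r^2)$ bits.*

*Proof.* Let $C$ be the expected cost. Encode each message by doubling its bits and adding a two-bit end marker. Each of the at most $rm$ conversations has $2r$ message slots. So the entropies of the conversations sum to at most

$$\ell=2C+4r^2m.$$

Let $\rho$ denote all the coins, and let $\Pi^j$ be the transcript of the first $j$ rounds. Put $E_j=(\rho,\sigma,(\xi_i)_{i\ne j})$. Let $v_j^\tau$ be the level-$j$ node on the path in tree $\tau$, and let $Z_j^\tau$ be its pointer. Define

$$\delta_j=\frac1t\sum_\tau\beta(Z_j^\tau\mid E_j,\Pi^{j-1}).$$

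We have $\delta_1=0$. The coordinator guesses each bit $Z_{r+1}^\tau$ with probability at least $2/3$, so $\delta_{r+1}\ge1/6$. We will show that, for $2\le j\le r+1$,

$$\delta_j\le\delta_{j-1}+O\big(\sqrt{\ell/(tmB)}\big).\tag{5}$$

This gives $\ell=\Omega(tmB/r^2)$. For large enough $c_1$, the term $4r^2m$ is at most half of that bound, and the lemma follows.

To prove (5), let $F=(\rho,\sigma,(\xi_i)_{i\ne j-1,j})$. Let $T$ consist of $F$, $\Pi^{j-2}$, and the replies in round $j-1$ of the sites that see a part of $\xi_j$. We use three facts.

(a) $T$ is a function of $(E_{j-1},\Pi^{j-2})$, because these sites do not see $\xi_{j-1}$.

(b) $(T,\xi_{j-1})$ and $(E_j,\Pi^{j-1})$ determine each other, because the remaining sites do not see $\xi_j$.

(c) Given $T$, the variables $\xi_{j-1}$ and $\xi_j$ are independent. Indeed, they are independent given $F$, and no site sees both, so the messages in $T$ restrict them to a product set.

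By (b) and (c), the law of $\xi_j$ given $(E_j,\Pi^{j-1})$ equals its law given $T$. The node $v_{j-1}^\tau$ is determined by $F$. Let $\Delta^\tau(T,c)$ be the total variation distance from uniform of the pointer at its $c$-th child, conditioned on $T$. Using (a),

$$\begin{aligned}\beta(Z_j^\tau\mid E_j,\Pi^{j-1})&=\mathbb E\,\Delta^\tau(T,Z_{j-1}^\tau)\\&\le\beta(Z_{j-1}^\tau\mid E_{j-1},\Pi^{j-2})+\frac1{b_{j-1}}\sum_c\mathbb E\,\Delta^\tau(T,c).\end{aligned}$$

Let $V$ be the set of all $tb_{j-1}$ children of the nodes $v_{j-1}^\tau$. Averaged over $\tau$, the last term is the average bias of the pointers in $V$ given $(E_j,\Pi^{j-1})$.

Now also reveal the data of all nodes outside $V$, which can only increase the bias. Fix these data and the coins. Since $V$ is determined by earlier levels, the data in $V$ are still independent and have their original distribution. There are two cases.

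- If level $j$ is plain, then $|V|=tmB$. Independence gives $\sum_{v\in V}I(z_v;\Pi^{j-1})\le H(\Pi^{j-1})$, and we apply Pinsker's inequality.
- If level $j$ is hidden, then $|V|=tB$. We apply Lemma 3, with the coordinator simulating all sites outside $\Gamma_j$.

In both cases, averaging over the fixed values and using concavity bounds the average bias by $O(\sqrt{\ell/(tmB)})$. This proves (5). ∎

**The Reduction.** We give each node $v$, including each leaf, an interval $I_v$ called its *cell*. The cells of the roots are disjoint.

The cell of a plain node contains the disjoint cells of its children in its interior. The cell of a hidden node on level $j$ contains three disjoint *regions* $I_v^1,I_v^2,I_v^3$ in its interior. Each region in turn contains $b_j$ disjoint *slots* in its interior. The cell of child $c$ is slot $c$ of region $\sigma_v$.

All slots are subdivided in the same fixed way. Thus the position of a cell depends only on the node and the colors of its proper ancestors. A total length of $t\prod_jO(b_j)$ suffices.

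Call a node *visible to Alice* if the pointers of all its ancestors on odd plain levels lead toward it. Define visibility to Bob in the same way, using the even plain levels. The sites create the following intervals.

- For each plain node $v$ on an odd level that is visible to her, Alice creates $I_v\ominus I_{v'}$, where $v'$ is the child selected by $z_v$. Bob does the same on the even plain levels.
- For each hidden node $v$ visible to Alice, she creates $I_v\ominus I_v^{\sigma_v}$. A member of the group of $v$ with card $(x,z)$ creates the two flanks of slot $z$ within region $I_v^x$.

Each site can do this from what it sees.

Consider the intervals created at path nodes by Alice, Bob and the owners. They have disjoint interiors, and they cover each root cell except for the cell of the leaf that ends the path. Every other interval lies in the cell of an off-path child of a path node, or in a wrongly colored region of a path node. It is therefore contained in one of the intervals just considered. So there are at most $4(r+1)t$ maximal intervals, and they reveal every path.

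We next count all the intervals. In the general version, the number of nodes visible to Alice on any one level of a tree is at most

$$(mB)^{a-1}B^{r-2a+1}=m^{a-1}B^{r-a}.$$

Each of them produces at most $2m+2\le4m$ intervals. A plain level has at most $(mB)^a\le m^aB^{r-a}$ nodes visible to Bob. The total is thus at most $4(r+1)t\,m^aB^{r-a}$. In the two-site version it is at most $2(r+1)t\,B^{\lceil r/2\rceil}$.

Given $n$, $s$ and $k\le n/s$, choose

$$t=\Big\lfloor\frac{k}{4(r+1)}\Big\rfloor,\qquad B=\lfloor B_r(n/k)\rfloor.$$

If $s\ge2r$, use the general version with $m=\lfloor s/r\rfloor$. Take $a\in\{1,\lfloor r/2\rfloor\}$ such that $B_r(n/k)=(n/(ks^a))^{1/(r-a)}$. Then $m^aB^{r-a}\le n/k$. If $2\le s<2r$, use the two-site version, and note that $B^{\lceil r/2\rceil}\le n/k$.

In both cases $m\ge s/(2r)$, there are at most $n$ intervals, and at most $k$ of them are maximal. Unused sites receive empty inputs and are simulated by the coordinator. Lemmas 2 and 4 give the following theorem.

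**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds for $r\ge2$, $s\ge2$ and $c_0r^5\le k\le n/s$. Suppose an $r$-round randomized protocol is correct with probability at least $2/3$ on every planar input with at most $n$ points and at most $k$ skyline points. Then on some such input, with $O(r\log n)$-bit coordinates, its expected communication is*

$$\Omega\big(r^{-4}\,sk\,B_r(n/k)\big)\ \text{bits}.$$

For $r=2$ this is $\Omega(n)$, so the one-round lower bound of [12] persists with a second round. Some lower limit on $k$ is necessary, because the first algorithm of [12] handles $k\le2r$ with $O(sk)$ points.

#### 2.2.2 Deterministic Protocols

Against a deterministic protocol, an adversary can make a site irrelevant whenever the coordinator asks it for a long reply. We use this to force the cost of [12].

**The Inputs.** Take a complete $B$-ary tree with levels $1,\dots,r+1$, whose leaves are on level $r+1$. Give it nested cells as for plain nodes. We define two kinds of interval sets, called *plans*, and a probability measure $\mu$ on each kind.

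- A *mover's plan* at a non-leaf $v$ has one of three forms, each with probability $1/3$. It is *empty*, or *full* (the single interval $I_v$), or a *pointer*. A pointer consists of $I_v\ominus I_c$ for a uniform child $c$, together with a random waiter's plan at $c$.
- A *waiter's plan* at a non-leaf consists of independent mover's plans at all its children.
- At a leaf, a mover's plan is empty or full with equal probability, and a waiter's plan is empty.

By induction on the height $q$ of a node, a mover's plan has at most $(2q+1)B^{\lfloor q/2\rfloor}$ intervals, and a waiter's plan has at most $(2q+1)B^{\lceil q/2\rceil}$. Each site will hold a plan at the root. There are at most $n$ intervals in total if we take

$$B=\Big\lfloor\Big(\frac{n}{(2r+1)s}\Big)^{1/\lceil r/2\rceil}\Big\rfloor.$$

Put $\lambda=\lfloor10^{-5}B\rfloor$ and $s_j=\lfloor s/2\rfloor\,8^{1-j}$. Assume that $s\ge8^r$, so that $s_r\ge4$, and that $n/s$ is large enough for $\lambda\ge4$.

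Suppose, for a contradiction, that a deterministic $r$-round protocol is correct and costs at most $\lambda s_r/4$ bits on every input with at most $n$ points and at most $2r+1$ skyline points.

**The Adversary.** After $j-1$ rounds, the adversary has fixed the transcript so far and a node $v$ on level $j$. Each site is *frozen*, a *mover*, or a *waiter*.

A frozen site has one candidate input, which has no interval inside $I_v$. Every other site $i$ has a family $A_i$ of plans of its kind at $v$. For each plan in $A_i$ it has one candidate input, whose intervals inside $I_v$ are exactly that plan. We maintain four conditions.

1. Every choice of candidates produces the fixed transcript and contains the $2(j-1)$ flanks along the path to $v$. Every other interval lies inside one of these flanks or inside $I_v$.
2. Every mover has $\mu(A_i)\ge0.999$. In particular, $A_i$ contains the empty plan and the full plan.
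3. If $j\le r$, every waiter has $\mu(A_i)\ge2^{-2\lambda}$. Moreover, there is a common set $G$ of at least $B/6$ children of $v$ such that every waiter has a plan in $A_i$ that is empty at all children in $G$.
4. There are at least $s_j$ movers and at least $s_j$ waiters.

Initially $v$ is the root, the sites are split evenly into movers and waiters, and all plans are allowed. We now show how to pass round $j\le r$.

*Most replies are short.* The coordinator's messages in round $j$ are already determined. Call an unfrozen site *loud* if one of its candidates produces a reply of at least $\lambda$ bits, and *quiet* otherwise.

Give one mover the full plan, and give every other loud site a candidate with a long reply. By condition 1, the skyline then has $2j-1$ points, so the cost bound applies. Hence at most $s_r/4+1\le s_j/2$ sites are loud. A quiet site has at most $2^\lambda$ possible replies.

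*Choosing a child.* For a quiet waiter $i$, choose a subfamily $A_i'\subseteq A_i$ with a common reply and with $\mu(A_i')\ge2^{-3\lambda}$. Call a child *bad for $i$* if the projection of $A_i'$ to that child has measure below $0.999$. The measure of $A_i'$ is at most the product of the measures of its projections. So at most $3000\lambda\le0.03B$ children are bad for $i$.

For a quiet mover $i$ and a child $c$, let $A_i^c$ be the family of waiter's plans at $c$ that accompany the pointer to $c$ in $A_i$. Call $c$ *bad for $i$* if $\mu(A_i^c)<0.9$. Each bad child accounts for more than $0.1/(3B)$ of the measure missing from $A_i$. So again at most $0.03B$ children are bad.

A uniform child in $G$ is bad for a given quiet site with probability at most $0.18$. By Markov's inequality, it is bad for more than half of the quiet movers with probability at most $0.36$. The same holds for the quiet waiters. We can therefore fix $c\in G$ that is good for at least $s_j/4$ quiet sites of each kind. Call these sites *selected*. The node $c$ replaces $v$.

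*The new movers.* Each selected waiter becomes a mover. Its new family is the projection of $A_i'$ to $c$, and we keep one candidate for each projected plan. Its reply is now fixed, and condition 2 holds.

*The new waiters.* If $j=r$, then $A_i^c$ is a single plan for each selected mover. All these sites become waiters with that plan.

Suppose $j<r$. For each selected mover, partition $A_i^c$ according to its reply. Call a plan *typical for $i$* if its class has measure at least $2^{-2\lambda}$. The typical plans have total measure at least $0.9-2^{-\lambda}\ge0.8$.

For a waiter's plan $y$ at $c$, let $G(y)$ be the set of children at which it is empty. Under $\mu$, each child belongs to $G(y)$ independently with probability at least $1/3$. By Chebyshev's inequality, $|G(y)|\ge B/6$ with probability at least $1-9/B\ge0.9$.

By averaging, some $y$ with $|G(y)|\ge B/6$ is typical for at least half of the selected movers. These sites become the new waiters, each keeping its own reply class of $y$. Condition 3 holds with the set $G(y)$. At least $s_j/8=s_{j+1}$ sites of each kind remain, which gives condition 4.

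*Freezing the rest.* Every other mover is frozen at its empty plan. Every other waiter is frozen at a plan in its old family $A_i$ that is empty on $G$, and hence at $c$. All replies in round $j$ are now fixed.

The new waiters supply the flanks $I_v\ominus I_c$. Every other interval inside $I_v$ lies inside one of these flanks or inside $I_c$. So condition 1 holds as well.

**The Contradiction.** After round $r$, the node $v$ is a leaf and at least one mover remains. If all movers take the empty plan, the skyline has $2r$ points. If one of them takes the full plan instead, it has $2r+1$ points. The two inputs have the same transcript, so the protocol errs on one of them. We have proved the following theorem.

**Theorem 3.** *Fix $r\ge1$. Let $s\ge8^r$, and let $n/s$ be sufficiently large in terms of $r$. Suppose a deterministic $r$-round protocol is correct on all planar inputs with at most $n$ points and at most $2r+1$ skyline points. Then on some such input, with $O(\log n)$-bit coordinates, it communicates*

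$$\Omega\big(s\,(n/s)^{1/\lceil r/2\rceil}\big)\ \text{bits}.$$

*The hidden constants depend only on $r$.*

For $k=2r+1$, the first algorithm of [12] uses $r+1$ rounds and $O(sk)$ points. By Theorem 3, a deterministic algorithm that saves even one of these rounds must pay a factor polynomial in $n/s$.

## 3. Conclusion

Overlapping sampling with pruning improves the communication-round tradeoff for skylines and extends it to every dimension. For a fixed number of rounds, and a known skyline size between a sufficiently large constant and $n/s$, the resulting bound is optimal up to the length of a point. For skylines of size $2r+1$, deterministic algorithms cannot obtain the improvement.

Three questions remain open:

- Can the factor $r^{-4}$ in Theorem 2 be removed?
- What is the deterministic complexity when $k$ grows?
- Is the gap between $B_r(n)$ and $B_r(n/k)$ unavoidable when $k$ is unknown?

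## References

[1] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019. arXiv:1903.05617.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[3] S. Börzsönyi, D. Kossmann and K. Stocker. The skyline operator. *ICDE*, 2001.

[4] M. Braverman, F. Ellen, R. Oshman, T. Pitassi and V. Vaikuntanathan. A tight bound for set disjointness in the message-passing model. *FOCS*, 2013. arXiv:1305.4696.

[5] M. Braverman and A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013.

[6] A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds for communication and stream computation. *STOC*, 2008.

[7] T. M. Chan and S. Rahul. Simple multi-pass streaming algorithms for skyline points and extreme points. *STACS*, 2021.

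[8] A. Das Sarma, A. Lall, D. Nanongkai and J. Xu. Randomized multi-pass streaming skyline algorithms. *PVLDB*, 2, 2009.

[9] H. T. Kung, F. Luccio and F. P. Preparata. On finding the maxima of a set of vectors. *J. ACM*, 22(4), 1975.

[10] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57(1), 1998.

[11] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1), 1993.

[12] H. Zhang and Q. Zhang. Computing skylines on distributed data. arXiv:1611.00423, 2016. Results are quoted from this version. A conference version appeared as Communication-efficient distributed skyline computation, *CIKM*, 2017.
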